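# One Listener Is Enough: Weak Connectivity Determines the Pareto Frontier in Multi-Player Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the stochastic multi-player bandit problem, $m$ cooperating players share $K>m$ arms and earn nothing when they collide. Let $\Delta$ be the difference between the $m$-th and $(m+1)$-st largest means. If every player can notice collisions, regret $\widetilde O(1/\Delta)$ is achievable for all $\Delta$ at once. If no player can, Liu and Sellke showed that this guarantee is replaced by a Pareto frontier of polynomially worse ones. We ask what happens in between, when a directed graph specifies who notices collisions with whom.

We answer this for every graph. If the graph is connected once directions are ignored, regret $\widetilde O(1/\Delta)$ is achievable for all $\Delta$. Otherwise the frontier is that of Liu and Sellke, even with unlimited communication inside each component. In particular, one designated player who notices collisions removes the entire trade-off, although the other $m-1$ players never receive any information from anyone.

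## 1 Introduction

There are $m\ge2$ players, $K>m$ arms with unknown means $p\in[0,1]^K$, and $T\ge2$ rounds. In round $t$, each player $X$ pulls an arm $i_t^X$, which generates a fresh Bernoulli sample $V_t^X$ with mean $p_{i_t^X}$. She earns this sample if she is alone on the arm, and otherwise earns $0$. The players may agree on a strategy in advance and have shared randomness.

Write $p_{(1)}\ge\dots\ge p_{(K)}$ for the sorted means. The *loss* of a round is $p_{(1)}+\dots+p_{(m)}$ minus the total mean of the arms pulled by exactly one player. The regret $R_T(\mathcal A;p)$ of an algorithm $\mathcal A$ is its expected total loss. As in [LS22], set
$$\Delta(p)=p_{(m)}-p_{(m+1)},\qquad R_{T,\Delta}(\mathcal A)=\sup_{\Delta(p)\ge\Delta}R_T(\mathcal A;p).$$
The notation $\widetilde O$ hides $\mathrm{poly}(K,\log T)$ factors.

Feedback is governed by a known directed graph $G$ on the players. An arc $X\to Y$ means that $Y$ *hears* $X$. Player $Y$ observes $0$ if a player she hears pulls the same arm as she does. Otherwise she observes $V_t^Y$, whether or not she earned it. We call $G$ *weakly connected* if it is connected when directions are ignored.

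### 1.1 Who Hears Whom

The two extreme graphs are well understood; see [BP22] for a survey.

1. **The complete graph.** Each player observes her actual reward, so deliberate collisions can carry bits [BP19]. The algorithms of [HCT22, PBJ23] obtain regret $\widetilde O(1/\Delta)$ with no assumption on the means. Both use a leader whose decisions reach all other players.

2. **The empty graph.** No communication is possible. Regret $\widetilde O(\sqrt T)$ is still achievable [BB20, BBS21], but $\widetilde O(1/\Delta)$ is not [LS22].

To state the last result, call $1=\Delta_0>\Delta_1>\dots>\Delta_J=T^{-1/2}$ a *scale sequence*. For each scale sequence, [LS22, Theorem 2] gives an algorithm that avoids all collisions with probability at least $1-1/T$ and satisfies
$$R_{T,\Delta}\le O\left(\frac{mK^6\log^2(KT)}{\Delta_j\Delta_{j+1}}\right),\qquad \Delta\in(\Delta_{j+1},\Delta_j].\tag{1.1}$$
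Conversely, by [LS22, Theorem 1], every algorithm for the empty graph has $R_{T,\Delta}\ge\Omega(1/(\Delta_j\Delta_{j+1}\log T))$ on the intervals of some scale sequence.

Intermediate graphs are natural in radio networks, where devices have different sensing hardware and some transmitters are hidden from others [TK75]. Work on cooperative bandits over networks, such as [XK23, MC26], uses a graph to pool information about rewards. Here each player can learn the means by herself, and the graph is needed for coordination. We ask:

> *Who must hear whom for regret $\widetilde O(1/\Delta)$ to be achievable?*

A natural guess is that some player must have a directed path to every other player. A leader needs such paths, and their existence is also the criterion for approximate consensus [CFN15]. Moreover, the lower bound of [LS22] already holds for two players, which suggests that two players who hear nobody should be fatal. We show that much less is needed.

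### 1.2 Main Result

Below, $O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants.

**Theorem 1.** *Suppose $G$ is not weakly connected. For every algorithm $\mathcal A$ there is a scale sequence such that*
$$R_{T,\Delta}(\mathcal A)\ge\Omega\left(\frac1{m^3\,\Delta_j\Delta_{j+1}\log T}\right),\qquad\Delta\in(\Delta_{j+1},\Delta_j].\tag{1.2}$$
*This remains true if the players within each component can communicate freely.*

**Theorem 2.** *Suppose $G$ is weakly connected. There is an algorithm $\mathcal A$ such that for every $p\in[0,1]^K$,*
$$R_T(\mathcal A;p)\le O\left(\min\left\{\frac{m^6K^8\log(KT)}{\Delta(p)},\ m^4K^6\sqrt{T\log(KT)}\right\}\right).\tag{1.3}$$

The graph has no effect before the first collision, so (1.1) is achievable on every graph. Regret $\widetilde O(1/\Delta)$ is optimal for $\Delta\ge T^{-1/2}$ even under central control. The two theorems therefore determine the Pareto frontier of every $G$, up to $\mathrm{poly}(K,\log T)$ factors. Only two frontiers occur, and the directions of the arcs do not matter. We have not optimized the polynomial factors, which are smaller in [HCT22, PBJ23] for the complete graph.

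**Remark 1.1.** In our algorithm each player sends at most one message during the whole game, of $O(K\log K)$ bits. If the arcs are cost-free one-way channels instead, then (1.3) still holds, and with probability at least $1-1/T$ no collision ever occurs.

### 1.3 Consequences

Taking $G$ to be a star with all arcs pointing inward gives the following.

**Corollary 1.2.** *If one designated player observes her actual reward, and collisions are undetectable to everyone else, then (1.3) is achievable.*

In the other direction, one outsider brings the trade-off back.

**Corollary 1.3.** *Suppose one player neither hears nor is heard, while the others communicate freely. Let $T\ge1024$ and $\beta\ge1$. If $\sup_pR_T(\mathcal A;p)\le\beta\sqrt T$, then $R_{T,\Delta}(\mathcal A)\ge\Omega(\sqrt T/m^3)$ for some $\Delta\ge\Omega(1/(m^3\beta))$.*

We can also say exactly how much must be known about who is listening. Suppose the players in a set $L\subseteq[m]$, the *listeners*, see their samples and are told whether they collided. The others see only their samples. Each player knows her own status, and knows that $L$ belongs to a given nonempty family $\mathcal L$. Regret is measured for the worst $L\in\mathcal L$.

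**Theorem 3.** *If there are two players such that every $L\in\mathcal L$ contains at least one of them, then (1.3) is achievable. Otherwise every algorithm satisfies (1.2) for some scale sequence, with $m^6$ in place of $m^3$.*

Thus one designated listener removes the trade-off, while an unknown set of $m-2$ listeners does not.

## 2 Lower Bound

The hard instances of [LS22] consist of three unknown arms, padded with arms known to be perfect or worthless. They become easy as soon as two players are linked, because the others can occupy the perfect arms. We need a family that involves every player.

For $a<b$ in $[m+1]$, let $C_{ab}=[m+1]\setminus\{a,b\}$. For $|s|\le1/2$, define the instance $p^{ab}(s)$ by
$$p_a=\frac{1-s}2,\qquad p_b=\frac{1+s}2,\qquad p_i=\frac34\ \ (i\in C_{ab}),\qquad p_i=0\ \ (i>m+1).$$
Its gap is $|s|$. On this instance, a round has loss at least $1/4$ if two players collide or some arm of $C_{ab}$ is not pulled.

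**Lemma 2.1.** *In the setting of Theorem 1, for $T^{-1/2}\le\varepsilon\le1/32$,*
$$\sum_{a<b}\int_{\varepsilon\le|s|\le1/2}R_T(\mathcal A;p^{ab}(s))\,ds\ge\Omega\left(\frac1{m\varepsilon}\right).$$

*Proof of Theorem 1 and Corollary 1.3.* The lemma gives
$$\int_\varepsilon^{1/2}R_{T,\Delta}\,d\Delta\ge\Omega\left(\frac1{m^3\varepsilon}\right).\tag{2.1}$$
Hence some $\Delta\in[\varepsilon,1/2]$ has $R_{T,\Delta}\ge\Omega(1/(m^3\varepsilon\Delta\log T))$.

As in [LS22], build the scale sequence upward from $T^{-1/2}$. While the current term $\Delta_{j+1}$ is at most $1/64$, take $\varepsilon=2\Delta_{j+1}$ and let $\Delta_j$ be the resulting $\Delta$. Since $R_{T,\Delta}$ is nonincreasing in $\Delta$, (1.2) holds on $(\Delta_{j+1},\Delta_j]$.

Once the current term exceeds $1/64$, finish with $\Delta_0=1$. This last interval needs only $R_{T,1}\ge\Omega(1)$. Consider the $m+1$ instances in which $m$ arms of $[m+1]$ have mean $1$ and all other arms have mean $0$. Any first-round action has loss at least $1$ on all but at most one of them, so $R_{T,1}\ge2/3$.

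For the corollary, take $\varepsilon=T^{-1/2}$. For every $\delta\in(0,1]$, the left side of (2.1) is at most $\delta\beta\sqrt T+R_{T,\delta}$. Choose $\delta$ to be a small constant times $1/(m^3\beta)$. ∎

### 2.1 Full Information Setting

Split the players into two nonempty teams, each a union of components of $G$. After every round, give each player an independent sample of every arm, and let each team pool its samples. A team can then simulate its feedback in the original game, so it suffices to prove Lemma 2.1 in this setting.

The left side of the lemma is an average over the algorithm's randomness, so we may also assume that $\mathcal A$ is deterministic. The actions of the two teams are then independent under every instance.

### 2.2 Topological Obstruction

The next claim extends the obstruction of [BB20, LS22] from two players to two teams.

**Claim 2.2.** *For every round $t$, there is an instance $p^{ab}(s_0)$ on which round $t$ has loss at least $1/4$ with probability at least $1/10$.*

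*Proof.* Suppose not. Let $\Phi$ and $\Psi$ be the sets of arms pulled by the two teams in round $t$. Under each $p^{ab}(s)$, the independent random sets $\Phi\cap C_{ab}$ and $C_{ab}\setminus\Psi$ are equal with probability above $0.9$. So $\Phi\cap C_{ab}$ takes one value with probability above $0.9$. Its law is continuous in $s$, so this value does not depend on $s$.

Let $p^a$ be the instance in which arm $a$ has mean $1/4$, the rest of $[m+1]$ has mean $3/4$, and all other arms have mean $0$. The segment $p^{ab}(\cdot)$ has endpoints $p^a$ and $p^b$. Under $p^a$, a loss below $1/4$ forces $\Phi$ and $\Psi$ to partition $[m+1]\setminus\{a\}$. So, by independence again, $\Phi$ equals a fixed set $F_a\subseteq[m+1]\setminus\{a\}$ with probability above $0.9$. Its size is the size $m_1$ of the first team.

The first paragraph shows that $F_a\cap C_{ab}=F_b\cap C_{ab}$. Thus whether $i\in F_a$ does not depend on $a\ne i$. In other words, there is $F\subseteq[m+1]$ with $F_a=F\setminus\{a\}$ for all $a$. These sets have equal sizes only if $F=\emptyset$ or $F=[m+1]$. Then $m_1\in\{0,m\}$, a contradiction. ∎

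We now spread this failure over an interval of instances, as in lower bounds for replicable algorithms [ILPS22].

*Proof of Lemma 2.1.* Let $n=\lceil10^{-4}/(m\varepsilon^2)\rceil\le T$. Fix $t\le n$, take $a,b,s_0$ from Claim 2.2, and let $s\in[-1/2,1/2]$ satisfy $|s-s_0|\le4\varepsilon$.

Before round $t$, the players have $2m(t-1)$ samples from arms $a$ and $b$. For $x,y\in[1/4,3/4]$, the Bernoulli KL divergence is at most $\frac{16}3(x-y)^2$. So the divergence between the histories under $s$ and $s_0$ is at most $\frac{128}3m(t-1)\varepsilon^2<1/200$. By Pinsker's inequality, their total variation distance is at most $1/20$.

The loss of a fixed joint action changes by at most $|s-s_0|\le1/8$. Hence round $t$ has expected loss at least $1/160$ under $p^{ab}(s)$. The set of such $s$ with $|s|\ge\varepsilon$ has measure at least $2\varepsilon$. Summing over $t\le n$ gives the lower bound $n\varepsilon/80$. ∎

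### 2.3 Reductions for Unknown Listeners

*Proof of Theorem 3, given Theorem 2.* Suppose every $L\in\mathcal L$ contains $X$ or $Y$. In the first round, $Y$ pulls arm $1$, and so does $X$ if she is a listener. Everyone else pulls arm $2$. If $Y$ is a listener, she learns the status of $X$. If she is not, she knows already that $X$ is one. The two exchange names when $X$ is not a listener. The player named $X$ is now a listener, and Corollary 1.2 applies.

Now suppose that every pair $\{X,Y\}$ is disjoint from some $L_{XY}\in\mathcal L$. Let $\mathcal A^0$ be the algorithm for the empty graph in which everyone follows her non-listener strategy from $\mathcal A$. The actions of $X$ and $Y$ have the same joint law under $\mathcal A^0$ as under $\mathcal A$ with $L=L_{XY}$.

Consider a joint action with loss $\lambda\le m$ on $p^{ab}(s)$. We claim that the actions of some two players force a loss of at least $\lambda/(4m)$, whatever the others do. If two players collide, or two pull arms outside $C_{ab}$, they force a loss of at least $1/4$. Otherwise one player is outside $C_{ab}$ and all the others earn the largest mean, so her action alone forces a loss of at least $\lambda$. It follows that
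$$R_T(\mathcal A^0;p^{ab}(s))\le4m\sum_{X<Y}R_T(\mathcal A;p^{ab}(s),L_{XY}).$$
Lemma 2.1 for $\mathcal A^0$ now gives (2.1) for $\mathcal A$ with $m^6$ in place of $m^3$. The rest of the proof of Theorem 1 is unchanged. ∎

## 3 High-Level Overview of the Algorithm

The obstruction can be described as follows. As $p$ moves, one arm at a time enters the top $m$, and the player on the departing arm takes it over. After a closed loop, the players may have been permuted. Undoing this requires two players to exchange arms simultaneously, which they cannot do reliably from different estimates.

A link in either direction lets two players base an exchange on the same estimate. Exchanges along the edges of a graph generate all permutations exactly when the graph is connected. This suggests the criterion. The difficulty is that the players may be unable to agree on which permutation to undo, or on when to start.

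We give each vector of means two coordinates. Its *position* is a point of the decision tree of [BBS21]. Its *height* rises from $0$ to $1$ as the gap becomes visible, and plays the role of the large-gap regions of [LS22]. Different players compute close coordinates.

At height $0$ the players follow a version of the strategy of [BBS21], which has expected loss $\mathrm{poly}(K)\varepsilon$ per round at precision $\varepsilon$. As the height rises, the arms outside the top $m$ are vacated one at a time. At height $1$ the loss is zero at every position.

Vacating an arm can turn two compatible assignments into incompatible ones. The main point of the construction is that, at each position and height, **at most one pair of slots is in conflict**. As a conflict approaches, the players pass these two slots along the graph to two linked players, who resolve it with their common estimate. Only slots travel through the graph, and no message is ever relayed.

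Finally, the position is computed at precision $\max(\varepsilon,\Delta)$. Once the gap is visible, no further samples are needed. Each player then freezes her estimate and sends a summary of it once.

## 4 Preliminaries for the Algorithm

Throughout, put
$$\gamma=\frac1{100m^2K^2},\qquad\eta=\frac1{16m}.$$
Fix a set $H$ of $m-1$ arcs of $G$ that form a spanning tree when directions are ignored.

### 4.1 The Tree $\mathcal T_{K,m}$

We use the tree of [BBS21]. Each vertex $v$ carries a set $A(v)$ of accepted arms and a disjoint set $B(v)$ of undecided arms. The remaining arms are *discarded*. The root carries $(\emptyset,[K])$, and vertices with $|A|=m$ are leaves. Every other vertex has one child for each split of $B$ into nonempty sets $B^+,B^-$. This child carries
$$(A\cup B^+,B^-),\qquad(A\cup B^+,\emptyset),\qquad\text{or}\qquad(A,B^+),$$
according as $|A|+|B^+|$ is less than, equal to, or greater than $m$. The depth is at most $K-1$. We regard each edge as an interval of length $1$.

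A set $U$ of $m$ arms *fits* $v$ if $A(v)\subseteq U\subseteq A(v)\cup B(v)$. It then fits every ancestor of $v$.

### 4.2 Constructing the State

Let $\xi_0,\dots,\xi_{K-2}$ be independent and uniform on $[0,1]$. They are the only shared randomness we use.

Each $x\in[0,1]^K$ determines a path $v_0,\dots,v_D$ from the root. Write $A_d,B_d$ for the sets at $v_d$. At a non-leaf $v_d$, define the threshold and the margin by
$$\theta_d=(1-\xi_d)\min_{i\in B_d}x_i+\xi_d\max_{i\in B_d}x_i,\qquad M_d=\min_{i\in B_d}|x_i-\theta_d|.$$
At a leaf put $M_d=0$. The path stops when $M_d=0$. Otherwise it follows the split with $B^+=\{i\in B_d:x_i>\theta_d\}$.

Let $S(x)$ be the set of the top $m$ arms of $x$, with ties broken by index. It fits every vertex of the path.

For $\varepsilon>0$, put
$$w=\max(\varepsilon,\Delta(x)),\qquad\ell=\min_{0\le d\le D}\left[d+\left(\frac{M_d}w-1\right)_+\right],\qquad u=\min\left\{1,\left(\frac{\Delta(x)}\varepsilon-1\right)_+\right\},\tag{4.1}$$
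and then round $\ell$ and $u$ down to multiples of $\gamma$. Note that $\ell\le D$ and that rounding preserves integers. Let $z$ be the point of the path at distance $\ell$ from the root. The *state* of $x$ is
$$\sigma_\varepsilon(x)=(z,u,S(x)).$$
The formula for $\ell$ is a continuous form of the padding layers of [BBS21].

The next lemma shows that the state is stable, even though arms discarded with a large margin may be poorly estimated.

**Lemma 4.1.** *Let unprimed quantities refer to $p$ and primed ones to $q$, with the same $\varepsilon$. Suppose that*
$$|q_i-p_i|\le\gamma\max(w,M_d)\qquad\text{for all }d\le D\text{ and }i\in A_d\cup B_d.\tag{4.2}$$
*Then*
$$|\Delta(q)-\Delta(p)|\le2\gamma w,\qquad|u'-u|\le6\gamma,\qquad\operatorname{dist}(z',z)\le5K\gamma.$$
*Moreover, if $u'>0$ then $S(q)=S(p)$.*

*Proof.* The bounds on $u$ and $z$ are multiples of $\gamma$, so it suffices to prove them before rounding.

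*The gap and the height.* Since $M_D=0$, arms in $A_D\cup B_D$ have error at most $\gamma w$. If arm $i$ is discarded on leaving $v_d$, then $p_i\le\theta_d-M_d$ and $p_{(m)}>\theta_d$. So every arm satisfies
$$|q_i-p_i|\le\gamma\max(w,\,p_{(m)}-p_i).$$
Since $\Delta(p)\le w$, the top $m+1$ arms have error at most $\gamma w$. Every other arm has
$$q_i\le p_i+\gamma(w+p_{(m+1)}-p_i)\le p_{(m+1)}+\gamma w.$$
Hence the $m$-th and $(m+1)$-st order statistics each move by at most $\gamma w$, which gives the first bound. We also see that $S(q)=S(p)$ whenever $\Delta(p)>2\gamma w$. If instead $\Delta(p)\le2\gamma w$, then $w=\varepsilon$ and $\Delta(q)\le4\gamma\varepsilon$, so $u'=0$.

If $\Delta(p)\le3\varepsilon$, the first bound gives $|u'-u|\le6\gamma$. Otherwise $u'=u=1$.

*The position.* At a vertex $v_d$ common to both paths, every $i\in B_d$ satisfies
$$|(q_i-\theta_d')-(p_i-\theta_d)|\le2\gamma\max(w,M_d).\tag{4.3}$$
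The same bound holds for $|M_d'-M_d|$.

Let $v_g$ be the last common vertex. Either one of the two margins at $v_g$ is zero, or some arm lies on opposite sides of the two thresholds. In both cases $M_g+M_g'\le2\gamma\max(w,M_g)$, and hence $M_g+M_g'\le2\gamma w$. Since $|w'-w|\le2\gamma w$, the term $d=g$ in (4.1) equals $g$ for both vectors. So both minima can be restricted to $d\le g$, and $z,z'$ lie on the common path.

For $d\le g$, put $\alpha_d=M_d/w$ and $\alpha_d'=M_d'/w'$. Then
$$|\alpha_d'-\alpha_d|\le\frac{4\gamma}{1-2\gamma}\max(1,\alpha_d)\le5\gamma\max(1,\alpha_d).$$
Thus $\min(\alpha_d,K)$ and $\min(\alpha_d',K)$ differ by at most $5K\gamma$. Truncating the ratios at $K$ changes neither minimum, because $g\le K-1$. Therefore $|\ell'-\ell|\le5K\gamma$. ∎

### 4.3 Coloring the States

An *assignment* is an injection $c:[m]\to[K]$ from *slots* to arms. It fits $v$ if its image does. Initially player $X$ holds slot $X$, but players may exchange slots.

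A pair of distinct slots $\{i,j\}$ is *contested* in a set $\mathcal C$ of assignments if $c(i)=c'(j)$ for some $c,c'\in\mathcal C$. Call $\mathcal C$ *simple* if at most one pair is contested. For example, assignments that all agree outside two slots form a simple set.

**Lemma 4.2.** *For each slot $i$ choose $c^i\in\mathcal C$, in such a way that $c^i=c^j$ whenever $\{i,j\}$ is contested. Then $i\mapsto c^i(i)$ is an assignment. Its image contains every arm used by all members of $\mathcal C$.*

*Proof.* If $c^i(i)=c^j(j)$ with $i\ne j$, then $\{i,j\}$ is contested. So $c^i=c^j$, contradicting injectivity.

Let arm $a$ be used by all members, and let slot $i$ hold $a$ in one of them. Let $j$ be the slot that holds $a$ in $c^i$. Either $j=i$ or $\{i,j\}$ is contested. In both cases $c^j(j)=c^i(j)=a$. ∎

Two assignments differ by a *move* if they agree outside one slot. They differ by a *swap* if they are equal, or if one is obtained from the other by exchanging the arms of two slots.

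Given a set $S$ of $m$ arms and an arm $b\notin S$, define the *eviction* $E$ of $b$ as follows. If $c$ uses $b$, then $Ec$ replaces $b$ by the unused arm of $S$ with the smallest index. Otherwise $Ec=c$.

**Lemma 4.3.**

1. *If $c,c'$ differ by a swap, then so do $Ec,Ec'$, and $\{c,c',Ec,Ec'\}$ is simple.*
2. *If $c,c'$ differ by a move, then there is $c''$ that differs from $Ec$ by a swap and from $Ec'$ by a move, such that $\{c,c',Ec,c'',Ec'\}$ is simple.*

*Proof.* In part 1, $c$ and $c'$ have the same image. So $E$ either fixes both, or replaces $b$ in both by the same unused arm $h$. Renaming $h$ to $b$ shows that the four assignments have the same contested pairs as $\{c,c'\}$.

In part 2, let $c,c'$ agree outside slot $j$, and put $a=c(j)$ and $a'=c'(j)$. If no slot other than $j$ holds $b$, take $c''=Ec$. All five assignments then agree outside $j$.

Otherwise some slot $i\ne j$ holds $b$ in both. In slots $(i,j)$, write $Ec=(h,a)$ and $Ec'=(h',a')$. If $h=h'$, take $c''=Ec$. If not, take $c''=(a,h)$ and consider two cases.

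- If $h<h'$, then $h$ is used by $c'$ but not by $c$, so $h=a'$. Thus $c''$ and $Ec'$ agree outside slot $i$.
- If $h>h'$, then likewise $h'=a$. Thus $c''$ and $Ec'$ agree outside slot $j$.

In every case, all five assignments agree outside $\{i,j\}$. ∎

A *color* is a probability vector on assignments whose support is simple and has at most four elements. Colors serve only to interpolate between assignments, and the players never sample from them.

**Lemma 4.4.** *For each arm $a$ and slot $X$, there is a map $\mu=\mu_{a,X}$ from triples $(z,u,S)$ to colors with the following properties.*

1. $\|\mu(z,u,S)-\mu(z',u',S)\|_\infty\le mK\operatorname{dist}(z,z')+K|u-u'|$.
2. *The color $\mu(z,0,S)$ does not depend on $S$ and has no contested pair. If $z$ lies on the path from the root to a vertex $v$ with $a\in A(v)\cup B(v)$, then every $c$ in its support has $c(X)=a$.*
3. *Every assignment in the support of $\mu(z,1,S)$ has image $S$.*
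4. *If $z$ is at or below $v$ and $S$ fits $v$, then every assignment in the support of $\mu(z,u,S)$ fits $v$.*

*Proof.* *Height zero.* We start from the coloring of [BBS21]. Order the arms with $a$ first. Let $U(v)$ consist of $A(v)$ and the first $m-|A(v)|$ arms of $B(v)$. Choose assignments $c_v$ with image $U(v)$ recursively. At the root, put $a$ in slot $X$. At a child $v'$ of $v$, let every arm of $U(v)\cap U(v')$ keep its slot.

Divide the edge $vv'$ into $m$ equal pieces. Label the division points by changing the slots from $c_v$ to $c_{v'}$ one at a time. By Lemma 4.2, these labels are assignments that fit $v$. If $a\in A(v)\cup B(v)$, then every label from the root to $v$ has $a$ in slot $X$.

*Positive heights.* List the arms outside $S$ as $b_1<\dots<b_{K-m}$, with evictions $E_1,\dots,E_{K-m}$. Fix one piece and parametrize it by $s\in[0,1]$. Its end labels $c_{0,0}$ and $c_0'$ differ by a move. For $0\le k\le K-m$ we construct a row
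$$c_{k,0},\ c_{k,1},\ \dots,\ c_{k,k},\ c_k',$$
in which the last step is a move and all other steps are swaps. Given row $k-1$, set
$$c_{k,l}=E_kc_{k-1,l}\quad(l<k),\qquad c_k'=E_kc_{k-1}'.$$
Let $c_{k,k}$ be the assignment $c''$ given by Lemma 4.3(2) for the pair $c_{k-1,k-1},c_{k-1}'$.

Place row $k$ at height $u=k/(K-m)$. Put the point mass on $c_{k,l}$ at $s=l/K$, and the point mass on $c_k'$ at $s=1$. Interpolate linearly in $s$ within each row, and then linearly in $u$ between consecutive rows. Above an end of the piece, the result depends only on the successive evictions of the label there. So adjacent pieces agree.

*Verification.* Each support has at most four elements. Between rows $k-1$ and $k$, it is contained in a set from Lemma 4.3(1) if $s<(k-1)/K$, and in the set from Lemma 4.3(2) otherwise. So it is simple.

The interpolation points are at least $1/K$ apart in both $s$ and $u$, and a piece has length $1/m$. This gives property 1. Property 2 follows from the construction at height zero. Row $k$ uses none of $b_1,\dots,b_k$, which gives property 3. Finally, if $S$ fits $v$, then evictions and swaps both preserve fitting $v$, which gives property 4. ∎

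### 4.4 Playing a Color

Connectivity is used only in the next lemma. Suppose each player $X$ holds a color $\nu^X$, and a color $\nu^{X,e}$ for each edge $e$ of $H$ at $X$. We call these colors her *views*.

**Lemma 4.5.** *There is a rule by which each player selects an arm from her own views, with the following guarantee. Suppose all views are within $\eta$ of a color $\mu$ in $\|\cdot\|_\infty$, and that either*

- *(A) $\nu^{X,e}=\nu^{Y,e}$ for every edge $e=\{X,Y\}$ of $H$, or*
- *(B) $\mu$ has no contested pair.*

*Then the selected arms are distinct. They include every arm used by all assignments in the support of $\mu$, and each is used by some such assignment. In case (B), each player $X$ selects $c(X)$ for some $c$ in the support of $\mu$.*

*Proof.* *Schedules.* Fix an edge $e_*$ of $H$. For each pair $P$ of slots, fix a sequence $e_1,e_2,\dots$ of at most $2m-2$ edges of $H$, such that exchanging slots along these edges in order brings $P$ to the endpoints of $e_*$.

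Such a sequence exists. First bring one slot of $P$ to an endpoint of $e_*$, using at most $m-1$ exchanges. If the other slot is now on the same side of $e_*$, exchange across $e_*$. Then bring the other slot to the endpoint on its own side, using at most $m-2$ exchanges.

*Stages.* Define the *overlap* and the *stage* of a color by
$$o(\nu)=\max\big\{\min(\nu(c),\nu(c')):\{c,c'\}\text{ has a contested pair}\big\},\qquad\kappa(\nu)=\left\lfloor\frac{o(\nu)}{2\eta}\right\rfloor.$$
The overlap is $1$-Lipschitz in $\|\cdot\|_\infty$, so the stages of any two views differ by at most $1$. If a view has positive stage, the two assignments attaining its overlap lie in the support of $\mu$. Its contested pair is then the unique contested pair $P$ of $\mu$.

*The rule.* If all views of $X$ have stage $0$, she keeps her own slot. Otherwise she reads off $P$ and simulates its schedule, performing step $l$ exactly when
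$$\kappa(\nu^{X,e_l})\ge l\ \text{ if }X\in e_l,\qquad\qquad\kappa(\nu^X)\ge l\ \text{ if }X\notin e_l.$$
Let $i$ be the slot she holds at the end. She selects $c(i)$, where $c$ is the heaviest assignment of $\nu^{X,e_*}$ if $X\in e_*$, and of $\nu^X$ otherwise. Ties are broken in a fixed order.

*The slots are distinct.* In case (B), every view has overlap at most $\eta$, so everyone keeps her slot. In case (A), let $k$ be the smallest stage of any view. Everyone performs the steps $l\le k$, and nobody performs a step $l\ge k+2$. Step $k+1$, if it exists, is performed by both of its endpoints or by neither. It does not affect the slot of any other player, whether or not she simulates it. So the players end with distinct slots.

*The arms.* Let $\mathcal C$ be the set of heaviest assignments that the players use. Each has $\mu$-mass at least $1/4-\eta>0$. If $\mathcal C$ has no contested pair, Lemma 4.2 finishes the proof. This includes case (B).

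Otherwise the contested pair is $P$, and $o(\mu)\ge1/4-\eta$. Every view then has overlap at least $1/4-2\eta$, and so stage at least $2m-1$. The whole schedule is performed, so the endpoints of $e_*$ hold $P$. They use the same assignment by (A), and Lemma 4.2 applies again. ∎

## 5 Full Algorithm

Set
$$\Lambda=\log(KT),\qquad\varepsilon_r=2^{-r},\qquad n_r=\left\lceil\frac{200\Lambda}{\gamma^2\varepsilon_r^2}\right\rceil,\qquad n_r'=\left\lceil\frac{20\Lambda}{\varepsilon_r}\right\rceil.$$
The game opens with $K$ blocks of $n_0$ rounds. In the $k$-th block, player $X$ pulls arm $X+k$ modulo $K$. The block averages form her initial estimate $q^X$. Phases $r=0,1,\dots$ then run until time $T$. Each has three parts.

**Freezing.** If $X$ is not yet frozen and $\Delta(q^X)\ge\varepsilon_r/4$, she *freezes*: she sets $r_X=r$ and never changes $q^X$ again. Until then we put $r_X=\infty$.

Her *message* is a leading $1$ followed by the four states $\sigma_{\varepsilon_k}(q^X)$, for $r_X\le k\le r_X+3$. For $k\ge r_X+3$ we have $\Delta(q^X)\ge2\varepsilon_k$, so by (4.1) her state no longer changes. The message therefore determines all her future states.

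A vertex of the tree is specified by saying when and how each arm left the undecided set. So messages can be encoded with a fixed length $N=O(K\log K)$.

**The window.** Messages are sent by forced collisions, as in [BP19, HCT22]. A player transmits her message in phase $r_X$, and the zero string in other phases.

The window has one *segment* of $n_r'$ rounds for each arc $X\to Y$ of $H$, each of the $N$ bit positions, and each arm $a$. In this segment $Y$ pulls $a$. Player $X$ also pulls $a$ if her bit is $0$. Everyone else, including $X$ if her bit is $1$, pulls $a+1$ modulo $K$. Player $Y$ reads the bit as $1$ exactly when she observes a $1$ in one of its $K$ segments. She keeps the first nonzero string she reads on each arc and ignores later ones.

A player with $r\ge r_X+2$ skips the window. She spends it on the arm that she will pull in the first block of the phase.

**The blocks.** There is one block of $n_r$ rounds for each $(a,Z)\in[K]\times[m]$. In this block, player $X$ takes
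$$\nu^X=\mu_{a,Z}\big(\sigma_{\varepsilon_r}(q^X)\big).$$
If $e$ is an arc $Y\to X$ on which she has received a message, she uses the message to set $\nu^{X,e}=\nu^Y$. On all her other edges she sets $\nu^{X,e}=\nu^X$. Throughout the block she pulls the arm selected by the rule of Lemma 4.5. On malformed or inconsistent input she selects an arbitrary arm.

At the end of the phase, each unfrozen player $X$ updates her estimate. For every arm $a$ that she pulled in block $(a,X)$, she replaces $q_a^X$ by her average observation in that block.

### 5.1 Properties of the Algorithm

Let $\mathcal E$ be the event that both of the following hold for every player $X$.

- In each completed block of phase $r$, the average of her samples $V_t^X$ is within $\gamma\varepsilon_r/10$ of the mean of her arm. This includes the opening blocks, with $r=0$.
- In each completed segment of phase $r$ in which her arm has mean at least $\varepsilon_r/5$, one of her samples is $1$.

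**Lemma 5.1.** $\Pr[\mathcal E]\ge1-1/(mT)$.

*Proof.* A player's arm is fixed at the start of each block or segment. Conditionally on the past, a block condition fails with probability at most $2e^{-4\Lambda}$, by Hoeffding's inequality. A segment condition fails with probability at most $e^{-n_r'\varepsilon_r/5}\le e^{-4\Lambda}$. There are at most $mT$ conditions in total. ∎

### 5.2 Key Characterization

From now on $\Delta=\Delta(p)$, and $v_d,A_d,B_d,M_d$ refer to the path of the true instance $p$. This path does not depend on the phase. The proof below uses the fact that all players freeze within two consecutive phases. A similar synchronization appears in [PBJ23].

**Lemma 5.2.** *On $\mathcal E$, the following hold in every phase $r$, up to time $T$.*

1. *At the start of the phase, for all $X$, all $d\le D$ and all $i\in A_d\cup B_d$,*
$$|q_i^X-p_i|\le\frac\gamma5\max\big(\varepsilon_{\min(r,r_X)},\,M_d\big).$$
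2. *After the freezing step, $\Delta\ge\varepsilon_r/5$ if some player is frozen, and $\Delta<\varepsilon_r/3$ if some player is not.*
3. *After the window, a message has been received on an arc $X\to Y$ of $H$ exactly when $X$ is frozen, and it is correct.*
4. *In each block $(a,Z)$, the hypotheses of Lemma 4.5 hold with $\mu=\mu_{a,Z}(\sigma_{\varepsilon_r}(p))$.*

*Proof.* We use induction on $r$. The opening blocks give statement 1 for $r=0$. Assume statement 1 in phase $r$, and all four statements in earlier phases. A player frozen earlier has $\varepsilon_{r_X}\le5\Delta$ by statement 2. So every $q^X$ satisfies (4.2) with $\varepsilon=\varepsilon_r$, and Lemma 4.1 applies. In particular,
$$|\Delta(q^X)-\Delta|\le2\gamma\max(\varepsilon_r,\Delta).$$

*Statement 2.* If $\Delta<\varepsilon_r/5$, then nobody froze earlier, and $\Delta(q^X)<\varepsilon_r/4$ for all $X$. If $\Delta\ge\varepsilon_r/3$, then $\Delta(q^X)\ge(1-6\gamma)\Delta\ge\varepsilon_r/4$ for all $X$.

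*Statement 3.* Suppose first that nobody froze before phase $r-1$. Then everyone attends the window. A $0$ is read correctly, because $Y$ hears $X$. A $1$ is sent only by a frozen player, so the best arm has mean at least $\Delta\ge\varepsilon_r/5$. Player $Y$ is alone on that arm in its segment, and on $\mathcal E$ she observes a $1$.

Now suppose somebody froze in a phase $k\le r-2$. Then $\Delta\ge\varepsilon_k/5\ge\varepsilon_{k+1}/3$, so everyone froze by phase $k+1$. By induction all messages have already arrived, and the present window is ignored.

*Statement 4.* By statement 3, every view is the color of $\sigma_{\varepsilon_r}(q^Y)$ for some player $Y$. If $S(q^Y)\ne S(p)$, this state has height $0$, so we may replace $S(q^Y)$ by $S(p)$ without changing the view. By Lemmas 4.1 and 4.4(1), its distance from $\mu$ is at most
$$mK\cdot5K\gamma+K\cdot6\gamma\le6mK^2\gamma\le\eta.$$
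If everyone is frozen, then both ends of each arc use the sender's view, which is case (A). Otherwise $\Delta<\varepsilon_r/3$. The true state then has height $0$, and Lemma 4.4(2) gives case (B).

*Statement 1 in phase $r+1$.* Nothing changes for frozen players. Let $X$ be unfrozen in phase $r$, so that $w=\varepsilon_r$ and the true state has height $0$. The blocks have no collisions, so each coordinate she updates has error at most $\gamma\varepsilon_{r+1}/5$.

Let $a\in A_d\cup B_d$. If $M_d>\varepsilon_r$, the old estimate of $p_a$ also satisfies the required bound. If $M_d\le\varepsilon_r$, then $\ell\le d$ in (4.1). By Lemma 4.4(2) and case (B) of Lemma 4.5, she pulls $a$ in block $(a,X)$, so this coordinate is updated. ∎

### 5.3 Regret Analysis

**Lemma 5.3.** *Consider a round in a block of phase $r$. If $\varepsilon_r\le\Delta/2$, its loss is zero on $\mathcal E$. In all cases,*
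$$\mathbb E[\mathrm{loss}\cdot\mathbf 1_{\mathcal E}]\le4mK^3\varepsilon_r.$$

*Proof.* If $\varepsilon_r\le\Delta/2$, the true state has height $1$. By Lemmas 5.2(4), 4.5 and 4.4(3), the players pull exactly $S(p)$ on $\mathcal E$.

Otherwise $w\le2\varepsilon_r$. Let $d$ attain the minimum defining $\ell$ for $p$. This minimum is at most $K-1$, so $M_d\le Kw$. Also $z$ is at or below $v_d$. By Lemmas 5.2(4), 4.5 and 4.4(4), on $\mathcal E$ the players pull $m$ distinct arms that fit $v_d$.

Let $\rho_d=\max_{i\in B_d}p_i-\min_{i\in B_d}p_i$, with $\rho_d=0$ at a leaf. Since $S(p)$ also fits $v_d$, the loss is at most $m\rho_d$. Hence
$$\mathrm{loss}\cdot\mathbf 1_{\mathcal E}\le m\sum_{d\le D}\rho_d\,\mathbf 1\{M_d\le Kw\}.$$

We now use the random thresholds, as in [BB20, BBS21]. The variables $\xi_0,\dots,\xi_{d-1}$ determine whether $v_d$ exists and which vertex it is. Given them, $\theta_d$ is uniform on an interval of length $\rho_d$. If $\rho_d>0$, it falls within $Kw$ of one of the means with probability at most $2K^2w/\rho_d$. Summing over at most $K$ depths gives $2mK^3w\le4mK^3\varepsilon_r$. ∎

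*Proof of Theorem 2.* The failure of $\mathcal E$ contributes at most $1$ to the regret. The opening blocks contribute at most $mKn_0=O(m^5K^5\Lambda)$.

Phase $r$ has $mKn_r$ block rounds and fewer than $mNKn_r'$ window rounds. By Lemma 5.3, its contribution on $\mathcal E$ is at most
$$mKn_r\cdot4mK^3\varepsilon_r+m\cdot mNKn_r'=O\left(\frac{m^6K^8\Lambda}{\varepsilon_r}\right).\tag{5.1}$$

Suppose $\varepsilon_r\le\Delta/4$. Then $r\ge2$, and on $\mathcal E$ everyone froze by phase $r-2$, by Lemma 5.2(2). So everyone skips the window, and the whole phase has zero loss. Summing (5.1) over the phases with $\varepsilon_r>\Delta/4$ gives the first bound in (1.3).

For the second bound, a phase $r\ge1$ begins only if $mKn_{r-1}\le T$. This implies $1/\varepsilon_r=O\big(\gamma\sqrt{T/(mK\Lambda)}\big)$. Summing (5.1) over these phases gives $O(m^{7/2}K^{11/2}\sqrt{T\Lambda})$. The opening blocks and phase $0$ last $\tau=O(m^5K^5\Lambda)$ rounds in total, and contribute at most $m\min(T,\tau)\le m\sqrt{T\tau}$. Both terms are $O(m^4K^6\sqrt{T\Lambda})$. ∎

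For Remark 1.1, delete the windows and deliver each message directly when its sender freezes. Statement 3 of Lemma 5.2 then holds automatically, and on $\mathcal E$ the remaining rounds have no collisions.

## References

[BB20] S. Bubeck and T. Budzinski. Coordination without communication: optimal regret in two players multi-armed bandits. *COLT*, 2020.

[BBS21] S. Bubeck, T. Budzinski and M. Sellke. Cooperative and stochastic multi-player multi-armed bandit: optimal regret with neither communication nor collisions. *COLT*, 2021.

[BP19] E. Boursier and V. Perchet. SIC-MMAB: synchronisation involves communication in multiplayer multi-armed bandits. *NeurIPS*, 2019.

[BP22] E. Boursier and V. Perchet. A survey on multi-player bandits. arXiv:2211.16275, 2022.

[CFN15] B. Charron-Bost, M. Függer and T. Nowak. Approximate consensus in highly dynamic networks: the role of averaging algorithms. *ICALP*, 2015.

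[HCT22] W. Huang, R. Combes and C. Trinh. Towards optimal algorithms for multi-player bandits without collision sensing information. *COLT*, 2022.

[ILPS22] R. Impagliazzo, R. Lei, T. Pitassi and J. Sorrell. Reproducibility in learning. *STOC*, 2022.

[LS22] A. Liu and M. Sellke. The Pareto frontier of instance-dependent guarantees in multi-player multi-armed bandits with no communication. arXiv:2202.09653, 2022.

[MC26] E. Makridis and T. Charalambous. Cooperative bandit learning in directed networks with arm-access constraints. arXiv:2603.22881, 2026.

[PBJ23] A. Pacchiano, P. Bartlett and M. I. Jordan. An instance-dependent analysis for the cooperative multi-player multi-armed bandit. *ALT*, 2023.

[TK75] F. Tobagi and L. Kleinrock. Packet switching in radio channels, Part II: the hidden terminal problem in carrier sense multiple-access and the busy-tone solution. *IEEE Transactions on Communications*, 23(12), 1975.

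[XK23] M. Xu and D. Klabjan. Regret lower bounds in multi-agent multi-armed bandit. arXiv:2308.08046, 2023.
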